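# A Short Proof of the *i*Fusion Oracle Property, in Corrected Form

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Individualized fusion learning (*i*Fusion) estimates the parameter of a target study by combining independent studies with data-dependent weights. Its main theorem, due to Shen, Liu, and Xie, compares it with an oracle that knows which studies to combine. For a fixed number of asymptotically normal studies satisfying their separation condition, this article derives the oracle property from one identity and Slutsky's lemma. The condition on the weights is implied by the original one when the parameter differences are bounded, as the original proof tacitly assumes. Two printed claims are false and are corrected here. The estimation error is $O_p(n^{-1/2})$ rather than $o_p(n^{-1/2})$, and optimality in asymptotic mean squared error (MSE) can fail against sets of studies whose biases cancel. We prove optimality against all other sets and give conditions that rule out cancellation. For a class of compactly supported kernel weights, a uniform integrability condition extends the result to the ordinary MSE.

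**KEYWORDS:** Asymptotic mean squared error; Confidence distribution; Fusion learning; Oracle property; Screen weights.

## 1. Introduction

Inference for one study can often be improved by borrowing from studies with nearly the same parameter. Shen, Liu, and Xie (2020), hereafter SLX, call these studies the *clique* of the target; see also Shen (2017). Since the clique is unknown, their *i*Fusion estimator assigns each study a screen weight computed from the data. Their Theorem 1 asserts that the estimator is (i) consistent, (ii) asymptotically normal with the oracle's covariance, which a sandwich formula estimates, and (iii) equal to the oracle in MSE, and hence optimal among estimators that pool a subset of the studies.

The proof in SLX has two stages. Their Lemma 1 treats the oracle through a random centering, a tail bound, a normal limit, and a double-sum formula for the MSE. The theorem then requires a second centering, tail bound, and normal limit. We know of no shorter proof of this theorem in the literature.

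Related results exist for other estimators. Singh, Xie, and Strawderman (2005, Section 3.2) combined confidence distributions for a scalar parameter using adaptive weights, including kernel weights. For zero–one weights, their argument is that the weights eventually equal those of the oracle. That argument is very short, but it covers neither general weights nor the comparison of MSEs. Wang, Wang, and Miao (2023) proved oracle equivalence and asymptotic normality for a penalized estimator, allowing the number of studies to grow. Hu et al. (2022) obtained an oracle property for fusing individual data with summary statistics.

The proof given here has one stage. The *i*Fusion estimator, the oracle, and their competitors are the same function evaluated at different weights. We expand this function once, about the target parameter, and read off all three conclusions. No preliminary lemma, auxiliary centering, tail bound, or MSE formula is needed. The tools are classical, and the split of the error into noise and bias already appears in SLX. The saving comes from making that split once, for arbitrary weights.

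The theorem cannot be proved exactly as printed, because it is false in that form. We make two corrections.

1. Part (i) states an error of $o_p(n^{-1/2})$, which contradicts part (ii) and is presumably a misprint. We prove the rate $O_p(n^{-1/2})$, and show that the distance to the oracle is $o_p(n^{-1/2})$.
2. Part (iii) claims optimality over all subsets. Its proof takes for granted that including a distant study makes the scaled bias diverge. However, the biases of two distant studies can cancel. We make noncancellation an explicit condition on the competitor.

We also make explicit two conventions of the original proof. The differences between parameters are bounded when the original weight condition is used, and the MSE is computed from the limit law. Section 5 shows that none of these four points can simply be dropped. Cancellation of biases is itself a familiar idea, for example as balanced pleiotropy in Mendelian randomization (Bowden, Davey Smith, and Burgess 2015).

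Section 2 fixes the notation and assumptions. Section 3 states the oracle property and conditions for optimality over all subsets. Section 4 treats kernel weights and the ordinary MSE, Section 5 gives the counterexamples, and Section 6 concludes. Proofs are in Appendix A, where Section A.1 is the entire proof of the main theorem.

## 2. Methodology

### 2.1. Individual Studies and the Clique

There are $K$ independent studies, with $K$ fixed. Their sample sizes satisfy $n_k/n\to r_k\in(0,1)$, where $n=\sum_k n_k$. Study $k$ has a parameter $\theta_k\in\mathbb R^p$, which may depend on $n$. It supplies an estimator $\hat\theta_k$ and a positive definite covariance estimate $\hat\Sigma_k$. The target is $\theta_1$. Define the scaled noise, bias, and precision by

$$
Z_k=\sqrt n\,(\hat\theta_k-\theta_k),\qquad \mu_k=\sqrt n\,(\theta_k-\theta_1),\qquad P_k=(n\hat\Sigma_k)^{-1}.
$$

Norms are Euclidean for vectors and spectral for matrices. The setting of SLX is that each estimator is root-$n$ asymptotically normal with a consistently estimated covariance:

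**(A)** The $Z_k$ are independent, $Z_k\xrightarrow{d}N(0,J_k^{-1})$, and $P_k\xrightarrow{p}J_k$, for constant positive definite matrices $J_k$.

Their separation condition is:

**(S)** Every index belongs either to the *clique* $\mathcal C=\{k:\mu_k\to0\}$ or to the *disperse set* $\mathcal D=\{k:\|\mu_k\|\to\infty\}$.

Note that $1\in\mathcal C$. Throughout, $\mathcal F$ denotes a fixed nonempty subset of $\{1,\dots,K\}$, with indicator vector $1_{\mathcal F}$, and $J_{\mathcal F}=\sum_{k\in\mathcal F}J_k$.

### 2.2. Weighted Combination of Confidence Densities

Let $h_k$ be the density of the confidence distribution $N(\hat\theta_k,\hat\Sigma_k)$. For nonzero $v\in[0,1]^K$, the maximizer of $\prod_k h_k(\theta)^{v_k}$ is

$$
\hat\theta(v)=\Big(\sum_k v_kP_k\Big)^{-1}\sum_k v_kP_k\hat\theta_k. \tag{1}
$$

Set $\hat\theta(0)=\hat\theta_1$ for definiteness. Given screen weights $w\in[0,1]^K$, which may depend on all the data, the *i*Fusion, oracle, and subset estimators are

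$$
\hat\theta^{(c)}=\hat\theta(w),\qquad \hat\theta^{(o)}=\hat\theta(1_{\mathcal C}),\qquad \hat\theta^{\mathcal F}=\hat\theta(1_{\mathcal F}).
$$

Condition (7) of SLX reads

$$
w_k=1\{k\in\mathcal C\}+o_p(n^{-1/2}). \tag{2}
$$

We use instead:

**(W)** $w\xrightarrow{p}1_{\mathcal C}$, and $w_k\mu_k\xrightarrow{p}0$ for every $k$.

If the differences $\theta_k-\theta_1$ are bounded, then (2) implies (W). Indeed, $\mu_k\to0$ inside the clique, and $w_k\mu_k=o_p(n^{-1/2})\,O(n^{1/2})$ outside it.

### 2.3. Asymptotic Mean Squared Error

Condition (A) does not guarantee finite second moments, and SLX deduce equality of MSEs from equality of limiting covariances. The standard way to make this precise is to truncate the loss (see Lehmann and Casella 1998, Section 6.1). For an estimator sequence $T$, let

$$
R(T)=\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \mathbb E\min\{n\|T-\theta_1\|^2,\,M\}.
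$$

The truncated loss is bounded and continuous, and it increases with $M$. Therefore

$$
R(T)=\begin{cases}\operatorname{tr}V&\text{if }\sqrt n\,(T-\theta_1)\xrightarrow{d}N(0,V),\\ \infty&\text{if }\sqrt n\,\|T-\theta_1\|\xrightarrow{p}\infty.\end{cases} \tag{3}
$$

## 3. Theoretical Properties of *i*Fusion

Call $\mathcal F$ *noncancelling* if

$$
\mathcal F\subseteq\mathcal C\qquad\text{or}\qquad\Big\|\sum_{k\in\mathcal F}P_k\mu_k\Big\|\xrightarrow{p}\infty .
$$

Every disperse term of this sum diverges. The condition can therefore fail only if two or more disperse studies offset each other.

**Theorem 1 (Oracle property).** *Assume (A) and (S). Let the weights satisfy (W), as they do under (2) with bounded differences $\theta_k-\theta_1$. Put $\Delta=J_{\mathcal C}^{-1}$. Then, as $n\to\infty$:*

*(i) $\hat\theta^{(c)}=\hat\theta^{(o)}+o_p(n^{-1/2})$ and $\hat\theta^{(c)}=\theta_1+O_p(n^{-1/2})$.*

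*(ii) $\sqrt n\,(\hat\theta^{(c)}-\theta_1)\xrightarrow{d}N(0,\Delta)$, and*

$$
n\Big(\sum_k w_k\hat\Sigma_k^{-1}\Big)^{-1}\Big(\sum_k w_k^2\hat\Sigma_k^{-1}\Big)\Big(\sum_k w_k\hat\Sigma_k^{-1}\Big)^{-1}\xrightarrow{p}\Delta .
$$

*(iii) $R(\hat\theta^{(c)})=R(\hat\theta^{(o)})=\operatorname{tr}\Delta$, and this is the minimum of $R(\hat\theta^{\mathcal F})$ over noncancelling $\mathcal F$. For such $\mathcal F$, the value $R(\hat\theta^{\mathcal F})$ is $\operatorname{tr}J_{\mathcal F}^{-1}$ if $\mathcal F\subseteq\mathcal C$, and is infinite otherwise.*

The proof is in Section A.1. SLX write the limiting covariance as $\mathbb E[n(\sum_{k\in\mathcal C}\hat\Sigma_k^{-1})^{-1}]$. Their proof identifies it with the limit of the matrix inside the brackets, which is our $\Delta$. That matrix lies between $0$ and $n\hat\Sigma_1$, so its expectation also tends to $\Delta$ whenever $n\hat\Sigma_1$ is uniformly integrable.

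The next lemma gives settings in which the optimality in (iii) holds over all subsets, as SLX stated it. It is not used in the proof of Theorem 1.

**Lemma 1.** *Under (A) and (S), every $\mathcal F$ is noncancelling in each of the following cases.*

*(i) $p=1$, and all disperse parameters lie on the same side of $\theta_1$.*

*(ii) For any distinct $j,k\in\mathcal D$, the ratio $\|\mu_j\|/\|\mu_k\|$ tends to $0$ or $\infty$. This includes $|\mathcal D|\le1$.*

*(iii) $\theta_k-\theta_1\to\delta_k\ne0$ for each $k\in\mathcal D$, and $(r_1,\dots,r_K)$ avoids a certain Lebesgue-null subset of the simplex. This subset is determined by the $\delta_k$ and the per-observation precisions $I_k=J_k/r_k$.*

Optimality over all subsets also holds in a worst-case sense.

**Corollary 1.** *Consider a family of model sequences that satisfy (A), (S), and (W) with a common clique. Suppose that in at least one of them every $\mathcal F$ is noncancelling. Then, with suprema taken over the family,*

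$$
\sup R(\hat\theta^{(c)})\le\sup R(\hat\theta^{\mathcal F})\qquad\text{for every }\mathcal F .
$$

Indeed, if $\mathcal F\subseteq\mathcal C$, then Theorem 1(iii) gives the inequality in each model. Otherwise it shows that the right side is infinite.

## 4. Extension to the Ordinary Mean Squared Error

SLX propose the kernel weights

$$
w_k=\mathcal K\big(\|\hat\theta_k-\hat\theta_1\|/b_n\big)\big/\mathcal K(0),\qquad \sqrt n\,b_n\to\infty,\qquad b_n/d_1\to0, \tag{4}
$$

where $d_1=\min_{k\in\mathcal D}\|\theta_k-\theta_1\|$, and $d_1=\infty$ if $\mathcal D$ is empty. For these weights, the truncation in $R$ can be removed under a moment condition on the individual studies alone.

**Theorem 2.** *Assume (A), (S), and (4). Let the measurable kernel $\mathcal K$ be positive and continuous at $0$, vanish on $(1,\infty)$, and satisfy $0\le\mathcal K\le\mathcal K(0)$.*

*(i) Condition (W) holds, whether or not the parameter differences are bounded.*

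*(ii) Let $U=\|P_1^{-1}\|\,(\max_k\|P_k\|)\,(1+\sum_k\|Z_k\|)$. If the sequence $U^2$ is uniformly integrable from some $n$ on, then for every noncancelling $\mathcal F$,*

$$
\lim_n n\,\mathbb E\|\hat\theta^{(c)}-\theta_1\|^2=\lim_n n\,\mathbb E\|\hat\theta^{(o)}-\theta_1\|^2=\operatorname{tr}\Delta\le\liminf_n n\,\mathbb E\|\hat\theta^{\mathcal F}-\theta_1\|^2 .
$$

The uniform, Epanechnikov, and quartic kernels all qualify. For the last two, SLX (Section 8) impose $n^{1/4}b_n\to\infty$ in order to obtain (2). Theorems 1 and 2 show that (4) is enough for the oracle property.

## 5. Counterexamples

**Example 1.** Take three independent samples $Y_{ik}\sim N(\theta_k,1)$, $i=1,\dots,m$, so that $n=3m$. Let $\hat\theta_k=\bar Y_k$, $\hat\Sigma_k=1/m$, and $(\theta_1,\theta_2,\theta_3)=(0,1,-1)$. Conditions (A) and (S) hold with $\mathcal C=\{1\}$. All the weights below satisfy (2).

*(a) The rate.* If $w=(1,0,0)$, then $\sqrt n\,(\hat\theta^{(c)}-\theta_1)\sim N(0,3)$. The error is therefore not $o_p(n^{-1/2})$.

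*(b) Cancellation.* For $\mathcal F=\{1,2,3\}$, the estimator $\hat\theta^{\mathcal F}$ is the grand mean, with law $N(0,1/n)$. Its MSE is one third of the oracle's for every $n$. This refutes the unrestricted optimality in both Lemma 1(iii) and Theorem 1(iii) of SLX.

*(c) The meaning of MSE.* Choose $c_n$ so that the event $E_n=\{Y_{11}-Y_{21}>c_n\}$ has probability $n^{-1/2}$, and let $w=(1,1\{E_n\},0)$. The event is independent of the sample means. On it, the estimator is $(\bar Y_1+\bar Y_2)/2$, whose mean is $1/2$. Hence $n\,\mathbb E(\hat\theta^{(c)}-\theta_1)^2\ge\sqrt n/4$, whereas the oracle's value is $3$. Thus (2) does not control the ordinary MSE, even for normal data.

*(d) Boundedness.* Change $\theta_2$ to $n$ and take $w=(1,1/n,0)$. Then $\hat\theta^{(c)}\xrightarrow{p}1\neq\theta_1$.

**Example 2.** Cancellation also occurs in Simulation I of SLX. That design has nine normal samples with unit variance and common size $m$. The last three means are $2d,3d,4d$, where $d=3m^{-1/6}$. Take study 8 as the target in place of study 1, so that the clique is $\{8\}$.

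With $\hat\Sigma_k$ equal to the sample variance divided by $m$, we have $P_k=1/9+O_p(n^{-1/2})$. For $\mathcal F=\{7,8,9\}$,

$$
\sum_{k\in\mathcal F}P_k\mu_k=\sqrt n\,d\,(P_9-P_7)=O_p(d)=o_p(1).
$$

Identity (A.1) below then gives $R(\hat\theta^{\mathcal F})=3$, whereas $R(\hat\theta^{(o)})=9$.

## 6. Concluding Remarks

Under (A) and (S), equivalence to the oracle rests on two facts about the weights: they converge to the indicator of the clique, and each weight times its study's bias is $o_p(n^{-1/2})$. No rate is needed inside the clique, and the weights need not be independent of the estimates.

All limits in this article are taken along a given model sequence with $K$ fixed. In Corollary 1, the supremum is taken after the limit. We claim no uniformity over parameters at distance of order $n^{-1/2}$ from the target. Leeb and Pötscher (2008) explain why oracle properties should not be read as uniform guarantees.

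## Appendix A

### A.1. Proof of Theorem 1

Subtracting $\theta_1$ from (1) gives, for $v\ne0$,

$$
\sqrt n\,\{\hat\theta(v)-\theta_1\}=\Big(\sum_k v_kP_k\Big)^{-1}\sum_k P_k\,(v_kZ_k+v_k\mu_k). \tag{A.1}
$$

Suppose that $v\xrightarrow{p}1_{\mathcal F}$ and that $v_k\mu_k\xrightarrow{p}0$ for every $k$. Then $v\neq0$ with probability tending to one. Since $P_k\xrightarrow{p}J_k$ and $Z_k=O_p(1)$, Slutsky's lemma yields

$$
\sqrt n\,\{\hat\theta(v)-\theta_1\}=J_{\mathcal F}^{-1}\sum_{k\in\mathcal F}J_kZ_k+o_p(1)\ \xrightarrow{d}\ N(0,J_{\mathcal F}^{-1}), \tag{A.2}
$$

because the $J_kZ_k$ are independent with limits $N(0,J_k)$. By (W), this applies to $v=w$ with $\mathcal F=\mathcal C$. By the definition of $\mathcal C$, it also applies to $v=1_{\mathcal F}$ for every $\mathcal F\subseteq\mathcal C$.

(i) The choices $v=w$ and $v=1_{\mathcal C}$ have the same leading term in (A.2), and this term is $O_p(1)$.

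(ii) The normal limit is (A.2). The sandwich matrix equals

$$
\Big(\sum_k w_kP_k\Big)^{-1}\Big(\sum_k w_k^2P_k\Big)\Big(\sum_k w_kP_k\Big)^{-1}\xrightarrow{p}J_{\mathcal C}^{-1}J_{\mathcal C}J_{\mathcal C}^{-1}=\Delta .
$$

(iii) By (A.2) and (3), $R(\hat\theta^{(c)})=R(\hat\theta^{(o)})=\operatorname{tr}\Delta$. If $\mathcal F\subseteq\mathcal C$, then likewise $R(\hat\theta^{\mathcal F})=\operatorname{tr}J_{\mathcal F}^{-1}$. This is at least $\operatorname{tr}\Delta$, since $J_{\mathcal F}\preceq J_{\mathcal C}$ and inversion reverses the order of positive definite matrices. For any other noncancelling $\mathcal F$, (A.1) gives

$$
\Big\|\sum_{k\in\mathcal F}P_k\Big\|\cdot\sqrt n\,\|\hat\theta^{\mathcal F}-\theta_1\|\ \ge\ \Big\|\sum_{k\in\mathcal F}P_k\mu_k\Big\|-O_p(1)\ \xrightarrow{p}\ \infty .
$$

The first factor is $O_p(1)$, so $R(\hat\theta^{\mathcal F})=\infty$ by (3). ∎

### A.2. Proof of Lemma 1

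Let $\mathcal F$ meet $\mathcal D$, and put $B=\sum_{k\in\mathcal F}P_k\mu_k$. The clique terms of $B$ are $o_p(1)$. We must show that $\|B\|\xrightarrow{p}\infty$.

(i) The remaining terms diverge and have a common sign.

(ii) Let $j\in\mathcal F\cap\mathcal D$ be the index for which $\|\mu_j\|$ has the largest order. Then $\|B\|\ge\|\mu_j\|\{\lambda_{\min}(J_j)-o_p(1)\}$, which diverges.

(iii) We have $B/\sqrt n\xrightarrow{p}\sum_{k\in\mathcal F\cap\mathcal D}r_kI_k\delta_k$. Since each $I_k\delta_k\ne0$, this limit is a nonzero linear function of $(r_1,\dots,r_K)$. Its kernel is a proper linear subspace of $\mathbb R^K$, and so meets the simplex in a null set. Exclude the union of these sets over the finitely many $\mathcal F$. ∎

### A.3. Proof of Theorem 2

(i) Write $\sqrt n\,(\hat\theta_k-\hat\theta_1)=\mu_k+Z_k-Z_1$. For $k\in\mathcal C$ this is $O_p(1)$, so the argument of $\mathcal K$ tends to zero in probability. Hence $w_k\xrightarrow{p}1$ and $w_k\mu_k\to0$.

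For $k\in\mathcal D$ and large $n$, we have $\sqrt n\,b_n\le\|\mu_k\|/2$. By the triangle inequality,

$$
w_k>0\quad\Longrightarrow\quad\|\mu_k\|\le2\|Z_k-Z_1\|. \tag{A.3}
$$

Since $\|\mu_k\|\to\infty$, it follows that $\mathbb P(w_k>0)\to0$. This proves (W).

(ii) Let $v=w$ or $v=1_{\mathcal C}$. Then $v_1=1$, so $\|(\sum_kv_kP_k)^{-1}\|\le\|P_1^{-1}\|$. For large $n$, (A.3) on $\mathcal D$ and the bound $\|\mu_k\|\le1$ on $\mathcal C$ give

$$
\|v_kZ_k+v_k\mu_k\|\le3\Big(1+\sum_j\|Z_j\|\Big)\qquad\text{for every }k .
$$

By (A.1), $n\|\hat\theta(v)-\theta_1\|^2\le9K^2U^2$, so the left side is uniformly integrable. Convergence in distribution together with uniform integrability implies convergence of means (van der Vaart 1998, Theorem 2.20). The two limits therefore follow from (A.2). The inequality follows from Theorem 1(iii), because truncation can only reduce the loss. ∎

## References

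Bowden, J., Davey Smith, G., and Burgess, S. (2015), "Mendelian Randomization With Invalid Instruments: Effect Estimation and Bias Detection Through Egger Regression," *International Journal of Epidemiology*, 44, 512–525.

Hu, W., Wang, R., Li, W., and Miao, W. (2022), "Semiparametric Efficient Fusion of Individual Data and Summary Statistics," arXiv no. 2210.00200.

Leeb, H., and Pötscher, B. M. (2008), "Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator," *Journal of Econometrics*, 142, 201–211.

Lehmann, E. L., and Casella, G. (1998), *Theory of Point Estimation* (2nd ed.), New York: Springer.

Shen, J. (2017), "Advances in Confidence Distribution: Individualized Fusion Learning and Predictive Distribution Function," Ph.D. dissertation, Rutgers University.

Shen, J., Liu, R. Y., and Xie, M. (2020), "*i*Fusion: Individualized Fusion Learning," *Journal of the American Statistical Association*, 115, 1251–1267.

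Singh, K., Xie, M., and Strawderman, W. E. (2005), "Combining Information From Independent Sources Through Confidence Distributions," *The Annals of Statistics*, 33, 159–183.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Wang, R., Wang, Q., and Miao, W. (2023), "A Robust Fusion-Extraction Procedure With Summary Statistics in the Presence of Biased Sources," *Biometrika*, 110, 1023–1040; arXiv no. 2108.12600.
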